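# Capacitated Network Design – Formulation Size, Running Time and Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a formulation of the capacity expansion problem on $n$ nodes must be, in the worst case, if its bound is to be within a factor $\alpha$ of the optimum for all nonnegative capacity costs and per-edge flow costs. Let $\gamma_k(n)$ be the largest number of edges in an $n$-node graph with no cycle of length at most $2k$. For fixed $\alpha$ strictly between $2k-1$ and $2k+1$, we show that the logarithm of this size is $\gamma_k(n)$, up to factors of order $\log^2 n$.

The upper bound is a linear program. The lower bound is unconditional and holds for all linear and semidefinite extended formulations. Under the Exponential Time Hypothesis, $\gamma_k(n)$ is also the logarithm of the time needed for an $\alpha$-approximation, up to polylogarithmic factors. Both lower bounds use networks with existing capacities.

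## 1 Introduction and Formulation.

This paper concerns the trade-off between the size and the strength of formulations for the capacity expansion problem (CEP) of Bienstock and Günlük [11]. In CEP one buys capacity for the edges of a network, in batches of two sizes, so that a given traffic matrix can be routed at least cost.

The algorithm in [11] enumerates node subsets, and derives inequalities from partitions into two or three classes. On a sparse 15-node network it needed under two minutes, while one instance on a dense 16-node network took about ten hours on 64 processors. The authors concluded that more polyhedral work was needed, and proposed finer partitions, split edges and path variables. We ask how far any such reformulation can go. NP-hardness does not settle this, since the method is already allowed to be exponential in the number of nodes.

An instance consists of a connected simple graph $G=(V,E)$ on $n$ nodes, rational existing capacities $C_e\ge0$, rational demands $t_{vi}\ge 0$ and an integer $\lambda>1$. A feasible solution is a nonnegative triple $(x,y,f)$, with $x$ and $y$ integral, such that

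$$\sum_{j} f^v_{ji}-\sum_j f^v_{ij}=t_{vi}\qquad v,i\in V,\ i\ne v, \tag{1}$$

$$\max\Big\{\sum_v f^v_{ij},\ \sum_v f^v_{ji}\Big\}\le C_e+x_e+\lambda y_e\qquad e=\{i,j\}\in E. \tag{2}$$

Here $x$ counts unit-batches and $y$ counts $\lambda$-batches. Let $\phi_e$ be the total flow on $e$ in both directions. A *cost vector* is $c=(a,b,g)\ge0$, and $\mathrm{OPT}(c)$ is the minimum of $ax+by+g\phi$. Let $\mathcal P$ be the convex hull of the feasible vectors $(x,y,\phi)$, plus the nonnegative orthant.

A *semidefinite formulation of size $s$* is a set $\mathcal R\supseteq\mathcal P$ that is an affine image of an affine section of the cone of positive semidefinite (psd) $s\times s$ matrices. It is *linear* if the matrices are diagonal. It has *gap at most $\alpha$* if $cz\ge \mathrm{OPT}(c)/\alpha$ for every $z\in\mathcal R$ and every cost vector $c$. Thus a formulation may use any auxiliary variables, and may depend in any way on the network and the demands. It may not depend on the costs.

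Let $\gamma_k(n)$ be the maximum number of edges in a simple $n$-node graph with no cycle of length at most $2k$.

**Theorem 1.1** *Fix an integer $k\ge1$ and a number $\alpha$ with $2k-1<\alpha<2k+1$.*

*(i) Every instance on $n$ nodes has a linear formulation with gap at most $\alpha$ and size $\exp(O(\gamma_k(n)\log^2 n))$. An $\alpha$-approximate solution can be found in this much time, multiplied by a polynomial in the input length.*

*(ii) For all large $n$ there is an instance on at most $n$ nodes for which every linear or semidefinite formulation with gap at most $\alpha$ has size $\exp(\Omega(\gamma_k(n)/\log^2 n))$.*

*(iii) Under the Exponential Time Hypothesis (ETH), there is a constant $K$ such that no deterministic $\alpha$-approximation algorithm runs in time $\exp(\gamma_k(n)/\log^K n)$ times a polynomial in the input length.*

*Parts (ii) and (iii) hold for every $\lambda$, with no flow costs, symmetric traffic, and integral demands and existing capacities bounded by a polynomial in $n$.*

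It is known that $\Omega(n^{1+1/(2k-1)})\le\gamma_k(n)\le O(n^{1+1/k})$, and that the upper estimate is tight for $k=1,2,3,5$ (see [25]). Theorem 1.1 therefore gives the following values, up to polylogarithmic factors.

| gap | $1<\alpha<3$ | $3<\alpha<5$ | $5<\alpha<7$ | $9<\alpha<11$ |
|---|---|---|---|---|
| logarithm of size | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{6/5}$ |

On this scale a gap of $2.99$ is as expensive as a gap of $1.01$, and a gap of $3.01$ is far cheaper. Moreover, formulations of size $\exp(n^{1+o(1)})$ have unbounded gap. This includes any formulation with $\exp(O(n\log n))$ variables and constraints for each partition of the nodes into any number of classes.

Polyhedral work after [11] treated cut-set polyhedra (Atamtürk [4], Raack et al. [22]), finer partitions (Agarwal [1]) and tight metric inequalities (Avella, Mattia and Sassano [6]). See [5] for a survey. Without existing capacities, CEP is a buy-at-bulk problem. In that setting Mansour and Peleg [21] used spanners for approximation, Andrews [3] proved polylogarithmic hardness, and Gholami and Hajiaghayi [13] recently gave a logarithmic approximation for nonuniform costs. These results do not address effort exponential in $n$. A time bound of $2^{\Omega(n^2)}$ under ETH is known for list edge coloring [19].

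Thresholds at the odd integers are familiar from distance oracles [25], where the lower bound counts the subgraphs of a graph of large girth. Counting does not suffice here, since we need a single instance that is hard for all formulations.

We obtain such an instance by encoding a constraint satisfaction problem in the existing capacities. Lower bounds for semidefinite formulations of constraint problems originate with Lee, Raghavendra and Steurer [20], and exponential bounds have recently appeared in [18] and [26]. We need a version with a fixed, linear-size set of constraints. We prove it directly, and claim no priority for that step.

Section 2 proves (i). Section 3 contains the encoding, Section 4 the bound on psd factorizations, and Section 5 the proofs of (ii) and (iii).

We write $[p]=\{1,\dots,p\}$ and $w(F)=\sum_{e\in F}w_e$. Implied constants may depend on $k$ and $\alpha$. Every graph has a bipartite subgraph with at least half of its edges. Also, averaging over the $p$-node subsets of an extremal graph gives

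$$\gamma_k(p)\ge \frac{p(p-1)}{n(n-1)}\,\gamma_k(n),\qquad 2\le p\le n. \tag{3}$$

## 2 Spanner Formulations.

The upper bounds come from moving purchased batches onto a sparse subgraph. We use a variant of the greedy spanner of [2].

**Lemma 2.1** *Given a set $F\subseteq E$ with edge lengths, there is $S\subseteq F$ with $|S|\le\gamma_k(n)$ such that the ends of each $e\in F$ are joined in $S$ by a path of at most $2k-1$ edges, none of them longer than $e$.*

**Proof.** Scan $F$ by nondecreasing length. Keep an edge unless the edges already kept join its ends by a path of at most $2k-1$ edges. No cycle of length at most $2k$ is created. ∎

**Lemma 2.2** *Fix $\varepsilon>0$. For every cost vector $c$ there is a feasible solution of cost at most $(2k-1)(1+2\varepsilon)\mathrm{OPT}(c)$ in which $(x,y)$ has $O(\gamma_k(n)\log n)$ nonzero entries.*

**Proof.** Take an optimal solution. Divide the flow on each edge among its existing capacity, its unit-batches and its $\lambda$-batches. The first part will stay in place. We treat the unit-batches, and the $\lambda$-batches are treated in the same way.

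Let $\psi_e$ be the total flow on the unit-batches of $e$. We may assume that $x_e$ is the least integer sufficient for this flow, so that $1/2\le\psi_e/x_e\le2$ whenever $x_e\ge2$. To *move* $e$ onto a path joining its ends, install its $x_e$ batches on each edge of the path instead, and reroute this flow. An edge $e'$ of the path then incurs cost $a_{e'}x_e+g_{e'}\psi_e$.

Divide the edges with $x_e\ge2$ into $O(1)$ classes of the form $\rho\le\psi_e/x_e<(1+\varepsilon)\rho$. In such a class use the lengths $a+\rho g$.

The edges with $x_e=1$ have $a_e\le \mathrm{OPT}(c)$. Put those with $a_e\le\varepsilon \mathrm{OPT}(c)/n^2$ in one class. Divide the others into $O(\log n)$ classes, within each of which $a_e$ varies by a factor of at most $1+\varepsilon$. In all these classes use the lengths $g$.

In both cases, if $e'$ is in the class of $e$ and is not longer than $e$, then

$$a_{e'}x_e+g_{e'}\psi_e\le(1+\varepsilon)(a_ex_e+g_e\psi_e)+\varepsilon \mathrm{OPT}(c)/n^2 .$$

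Apply Lemma 2.1 to each class and move every edge onto its path. There are fewer than $n^2$ moves for the two batch sizes together, and summing gives the result. ∎

**Proof of Theorem 1.1(i).** Let $1/\varepsilon$ be an integer, large enough that $\beta=(2k-1)(1+2\varepsilon)$ satisfies $\beta(1+\varepsilon)\le\alpha$. A *pattern* selects at most as many integer variables as Lemma 2.2 allows, and sets the others to zero. Each selected variable is either fixed at a value in $[1/\varepsilon]$ or required to be at least $1/\varepsilon$. There are $\exp(O(\gamma_k(n)\log^2n))$ patterns.

For each pattern, impose its restrictions on the linear relaxation of (1)–(2), project to $(x,y,\phi)$ and add the nonnegative orthant. Let $\mathcal Q$ be the convex hull of the union of these polyhedra. The nonempty ones have the same recession cone, so Balas' construction [8] describes $\mathcal Q$ by a linear system of the required size.

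Rounding up a fractional solution that obeys a pattern increases its cost by a factor of at most $1+\varepsilon$. Together with Lemma 2.2 this gives

$$\mathrm{OPT}(c)/(1+\varepsilon)\le\min_{z\in\mathcal Q}cz\le\beta\,\mathrm{OPT}(c)\qquad\text{for all }c\ge0 .$$

By the second inequality and separation, $\mathcal R=\mathcal Q/\beta$ contains $\mathcal P$. By the first, its gap is at most $\alpha$. The algorithm solves the linear program of each pattern and rounds up the best solution. ∎

It was observed in [11] that inequalities found for one traffic matrix remain effective when recomputed for a nearby one. In the absence of flow costs, the upper bound can be attained in this manner, with no auxiliary variables. The inequalities we use are of the tight metric type [6].

**Theorem 2.3** *Fix $\lambda$, $k$ and $\alpha>2k-1$. Every graph $G$ has a list of $\exp(O(\gamma_k(n)\log n))$ vectors $(a,b)\ge0$ with the following property. For all demands and existing capacities, the system*

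$$x,y\ge0,\qquad ax+by\ge \mathrm{OPT}(a,b,0)\quad\text{for all }(a,b)\text{ in the list} \tag{4}$$

*gives a bound of at least $\mathrm{OPT}(c)/\alpha$ for every cost vector $c$ without flow costs.*

**Proof.** The projection of the linear relaxation to $z=(x,y)$ has the form $\{z:Az\ge d\}$. The integral matrix $A$ depends only on $G$ and $\lambda$, and its entries are bounded by $2^{\mathrm{poly}(n)}$ in absolute value. In dimension $m$, if all subdeterminants of $A$ are at most $\Delta$ in absolute value, then the integer hull has a description with integral coefficients of absolute value at most $m^{2m}\Delta^m$ [24, Theorem 17.4]. Our hull $\mathcal P_0$ has the orthant as its recession cone. So its facets have nonnegative integral normals bounded by $2^{\mathrm{poly}(n)}$, whatever the data.

Let $(a,b)$ be any nonnegative integral vector within this bound, and let $1+\varepsilon=\alpha/(2k-1)$. Round the positive entries of $a$ down to powers of $1+\varepsilon$, and apply Lemma 2.1 to $E$ with these lengths. Let $a'_e$ be the distance in the resulting set $S$ between the ends of $e$. Define $b'$ from $b$ likewise, and put $(a',b')$ in the list. It is determined by at most $2\gamma_k(n)$ edges, each with polynomially many possible lengths. So the list has the stated size.

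We have $(a',b')\le(2k-1)(a,b)$. Moving batches onto shortest paths of the two spanners shows that $\mathrm{OPT}(a,b,0)\le(1+\varepsilon)\mathrm{OPT}(a',b',0)$. Hence, if $z$ satisfies (4), then $\alpha z$ satisfies every facet inequality of $\mathcal P_0$. ∎

## 3 Linear Systems in Existing Capacities.

Multicommodity flows can express arbitrary linear programs (Itai [17]). We need an encoding with two further properties. The number of nodes must be roughly the square root of the size of the system. Also, the equations must remain in force however much capacity is bought on a designated subgraph.

**Definition 3.1** *A* **literal** *of a variable $w\in[0,1]$ is $w$ or $1-w$. A* **partition system** *is a set of equations, each stating that a sum of two or more literals is $1$. Its size is the total number of occurrences of literals.*

For a graph $H$ and vectors $x,w\ge0$ indexed by its edges, we say that $x$ *carries* $w$ if one can simultaneously send $w_e$ units between the ends of each edge $e$, along paths of $H$, with total load at most $x_{e'}$ on every edge $e'$.

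**Theorem 3.2** *Let $H$ be a bipartite graph on at most $p$ nodes. Consider a partition system of size at most $p^2$ whose variables include one variable $w_e$ for each edge $e$ of $H$, and let $W$ be the projection of its solution set to these variables. One can construct in polynomial time an instance of CEP on $O(p\log p)$ nodes, whose graph contains $H$, with the following property. Buying unit-batches $x\in\mathbb Z_+^{E(H)}$ and nothing else is feasible if and only if $x$ carries some $w\in W$.*

*The traffic is symmetric, and the demands and existing capacities are integers bounded by a polynomial in $p$.*

Symmetric traffic lets us work with undirected flows. An undirected routing yields a solution of (1)–(2) if each path is used in both directions. Conversely, a solution of (1)–(2) yields an undirected routing if all flows are halved.

It is convenient to allow demands between sets of nodes. A *request* asks for $d$ units to be sent from a node set $A$ to a disjoint node set $B$, divided in any way among paths from $A$ to $B$. We call $A$ and $B$ its *groups*.

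**Lemma 3.3** *Requests of integral amounts can be replaced by ordinary integral demands, by adding four nodes per distinct group and some edges of integral capacity. For any capacities on the original edges, the new demands can be routed if and only if the requests can.*

**Proof.** For a group $A$, let $D$ be the total amount of the requests that have $A$ as a group. Add nodes $s_A,s'_A,p_A,q_A$. Join each of $p_A,q_A$ to every node of $A\cup\{s_A,s'_A\}$ by an edge of capacity $D$, and call these the $A$-edges. Add a demand $D$ between $s_A$ and $s'_A$, and a demand $D|A|$ between $p_A$ and $q_A$. A request from $A$ to $B$ becomes a demand between $s_A$ and $s_B$.

The $A$-edges have total capacity $2D(|A|+2)$. The demands with an end at $s_A$ or $p_A$ total $D(|A|+2)$, and each of their paths contains at least two $A$-edges. So in any routing these paths contain exactly two $A$-edges, and other paths contain none. Deleting the first two and the last two edges of a path from $s_A$ to $s_B$ therefore leaves a path from $A$ to $B$ in the original network.

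Conversely, suppose the requests are routed. Extend their paths to $s_A$, half through $p_A$ and half through $q_A$. Split the demand between $s_A$ and $s'_A$ in the same way. The two-edge paths from $p_A$ to $q_A$ retain a total capacity of $D|A|-D/2$ through $A$, and $D/2$ through $s'_A$. This suffices for the remaining demand. ∎

**Proof of Theorem 3.2.** We normalize the system, build the network, and then analyze its routings.

*Normal form.* In an equation with more than three literals, replace two literals $l,l'$ by a new variable $u$ and add the equation $l+l'+(1-u)=1$. Repeat until all equations have two or three literals. Give each $w_e$ one more occurrence, outside the equations, called the *output* of $e$.

Next, replace each variable having $r$ occurrences by copies $v_1,\dots,v_r$, one per occurrence. For each equation, add the equivalent equation stating that the complementary literals sum to their number minus one. For each output, add an occurrence of the complementary literal outside the equations, called the *dump* of $e$. Finally, tie the copies together by the equations $v_i+(1-v_{i+1})=1$, with indices modulo $r$.

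The set $W$ is unchanged, and now each literal of each variable occurs exactly twice. The right-hand sides sum to half the number of occurrences in equations. After increasing $p$ by a constant factor, we can label the variables by distinct pairs in $[p]^2$, and likewise the equations. We also number the nodes on each side of $H$ by distinct elements of $[p]$. An edge of $H$ is written $uv$ with $u$ on the left side. Let $\nu$ be the number of variables, and let $h=|E(H)|$.

*Variables.* Create nodes $(\sigma,l,j)$ for $\sigma\in\{+,-\}$, $l\in\{0,1,2\}$ and $j\in[3p]$. The variable $v$ labeled $(i,s)$ is said to have *slope* $s$. It owns the two paths

$$(\sigma,0,i),\ (\sigma,1,i+s),\ (\sigma,2,i+2s),\qquad\sigma=+,-,$$

whose edges have existing capacity $1$. Distinct variables own distinct edges. The variable has a unit request from $\{(+,0,i),(-,0,i)\}$ to $\{(+,2,i+2s),(-,2,i+2s)\}$.

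Assign its two $+$ edges to the two occurrences of $v$, and its two $-$ edges to those of $1-v$. These edges and occurrences are also said to have slope $s$. Let $\nu_s$ be the number of variables of slope $s$.

*Wires.* Let $\bar p$ be the least power of two with $\bar p\ge18p$. A *board* has its own nodes $L_u,R_u$ for $u\in[\bar p]$. Its *cell* $(u,v)$ is the possible edge $L_uR_v$, with left end $L_u$ and right end $R_v$.

We use boards $1,\dots,T$. Each occurrence gets a *wire* $e_0,e_1,\dots,e_T$, where $e_0$ is the edge assigned above and $e_j$ is a cell of board $j$. Distinct wires use distinct cells. Used cells are edges of existing capacity $1$, and unused cells are not edges. The cells are prescribed on three boards.

- *The first board.* Number the $18p$ nodes $(\sigma,l,j)$. If $e_0$ joins the nodes numbered $u<v$, call them its left and right ends, and let $e_1$ be the cell $(u,v)$.
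- *An intermediate board, called the meter.* The $4\nu_s\le4p$ wires of slope $s$ use cells with left end $L_s$.
- *The last board.* The occurrences in the equation labeled $(u,v)$ use cells $(u+jp,v+jp)$ with $j\in\{0,1,2\}$. The output and the dump of the edge $uv$ use $(u+3p,v+3p)$ and $(u+4p,v+4p)$, respectively.

By a theorem of Beneš [10], every permutation of $\{0,1\}^r$ is a product of $2r-1$ permutations, each of which alters only one fixed coordinate. The factors can be found in time polynomial in $2^r$. Identify the cells with strings of $r=2\log_2\bar p$ bits, half for each end. We can then connect the three prescribed boards with $T=O(\log p)$, in such a way that from one board to the next each wire either keeps its position or changes one bit. The bit depends only on the board.

For each wire and each $j\in[T]$ add a unit request, called its $j$th *link*, from the left ends of $e_{j-1}$ and $e_j$ to their right ends. There is one modification. When board $j$ is the meter, its node $L_s$ is replaced in this request by a new node $L'_s$. This node is joined only to $L_s$, by an edge of existing capacity $2\nu_s$.

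*Equations and outputs.* In this step $L$ and $R$ refer to the last board. If the equation labeled $(u,v)$ has $r$ literals and right-hand side $\beta$, request $r-\beta$ units from $\{L_u,L_{u+p},L_{u+2p}\}$ to $\{R_v,R_{v+p},R_{v+2p}\}$.

Add $H$, on its own nodes, with no existing capacity. Join each left node $u$ of $H$ to a new node $u'$ by an edge of existing capacity $\deg_H(u)$. Add a separate edge $d'd$ of existing capacity $h$. For each edge $uv$ of $H$ add two unit requests:

- an output request from $\{L_{u+3p},u'\}$ to $\{R_{v+3p},v\}$;
- a dump request from $\{L_{u+4p},d'\}$ to $\{R_{v+4p},d\}$.

Lastly, add a *filler* request of $h$ units. Its first group consists of $d'$ and all nodes $u'$. Its second consists of $d$ and all left nodes of $H$.

There are $O(p)$ nodes and distinct groups per board, and $O(p)$ others. So Lemma 3.3 gives an instance on $O(p\log p)$ nodes. If necessary, we make it connected by adding edges of zero capacity. It remains to decide when the requests can be routed.

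*Sufficiency.* Take a solution of the system such that $x$ carries its projection $w$. The request of a variable $v$ sends $v$ on its $+$ path and $1-v$ on its $-$ path. If an occurrence has value $\theta$, the $j$th link of its wire sends $1-\theta$ on $e_{j-1}$ and $\theta$ on $e_j$. The load on $L'_sL_s$ is then $2\nu_s$.

The remaining capacity $1-\theta$ of $e_T$ is used by the corresponding equation, output or dump request. This satisfies the equation requests. The output request of $e=uv$ sends its other $w_e$ units over $u'u$ and then through $H$. The dump request sends its other $1-w_e$ units over $d'd$. A total capacity of $h$ remains on the edges $u'u$ and $d'd$, and the filler uses it.

*Necessity.* Take any routing. Call an edge *counted* unless it belongs to $H$ or is one of the edges $L'_sL_s$. The counted edges have total capacity $4\nu(T+1)+2h$, regardless of $x$.

Each path of a variable request contains at least two counted edges. Each path of any other request contains at least one. The equation requests total $(4\nu-2h)/2$. So the total load on the counted edges is at least

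$$2\nu+4\nu T+(2\nu-h)+2h+h=4\nu(T+1)+2h .$$

Hence every counted edge is saturated, and every path contains exactly the stated minimum number of counted edges.

It follows that the $j$th link of a wire uses no counted edge except $e_{j-1}$ and $e_j$. An equation request uses only the last edges of its own wires. The output request of $uv$ uses the last edge of its wire, or else $u'u$ followed by a path of $H$ from $u$ to $v$. A dump request uses the last edge of its wire or $d'd$. The filler uses no edge of a wire.

For an occurrence $o$, let $\theta_o$ be the load that the variable requests put on its edge $e_0$. By saturation, the first link puts $1-\theta_o$ on $e_0$, and so it puts $\theta_o$ on $e_1$. Inductively, the $j$th link puts $\theta_o$ on $e_j$, and the request at the end of the wire puts $1-\theta_o$ on $e_T$.

At the meter, the amount $\theta_o$ must cross $L'_sL_s$, where $s=s(o)$ is the slope of $o$. The capacities of these edges give

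$$\sum_o s(o)^2\,\theta_o\le\sum_s 2s^2\nu_s . \tag{5}$$

We now use convexity, in the manner of Behrend [9]. A path used by a variable of slope $s$ consists of two edges whose slopes satisfy $s'+s''=2s$. Each unit on this path contributes $s'^2+s''^2\ge2s^2$ to the left side of (5), with equality only if $s'=s''=s$. So (5) forces every variable to use only its own two paths.

Give each variable the value that its request sends on its $+$ path. Then $\theta_o$ is the value of the literal at $o$. The request of an equation gives $\sum_o(1-\theta_o)=r-\beta$, summed over the occurrences in that equation, so the equation holds. The output request of $e$ sends $w_e$ units through $H$. Thus $x$ carries a point of $W$. ∎

## 4 Semidefinite Factorizations.

We first recall the standard passage from formulations to factorizations [14].

**Lemma 4.1** *Let $\mathcal R$ be a semidefinite formulation of size $s$. To each $z\in\mathcal R$, and to each affine function $\ell$ that is nonnegative on $\mathcal R$, one can assign psd matrices $A(z)$ and $B(\ell)$ of order $s+1$ so that $\ell(z)=\mathrm{Tr}(A(z)B(\ell))$.*

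**Proof.** Restrict to the smallest face of the psd cone that contains the affine section. We may then assume that the section contains a positive definite matrix. By semidefinite duality, $\ell$ pulls back to a function $\mathrm{Tr}(YB')+\mu$ on the section, with $B'$ psd and $\mu\ge0$. Take $B(\ell)=B'\oplus\mu$ and $A(z)=Y\oplus1$, where $Y$ is a preimage of $z$. ∎

As in [20], we consider matrices in which a column selects some of the bits that index a row. For $\xi\in(\{\pm1\}^m)^N$ and $\pi\in[m]^N$, let $\xi_\pi=(\xi_{1,\pi_1},\dots,\xi_{N,\pi_N})$. For $U\subseteq[N]$ let $\chi_U(z)=\prod_{i\in U}z_i$. The norm $\|\cdot\|$ is the Frobenius norm.

**Definition 4.2** *A linear functional $\Lambda$ on the real functions on $\{\pm1\}^N$ is* **$d$-positive** *if $|\Lambda(\chi_U)|\le1$ for all $U$, and the matrix $(\Lambda(\chi_U\chi_V))_{|U|,|V|\le d}$ is psd.*

**Lemma 4.3** *Let $P_0+P_1$ and $P_0-P_1$ be psd, and let $\theta>0$. There is a psd matrix $Q$ of twice their order such that $\|Q\|\le\|P_0\|+\theta^{-2}\|P_1\|$ and*

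$$P_0+zP_1=\begin{pmatrix}I&\theta zI\end{pmatrix}Q\begin{pmatrix}I\\ \theta zI\end{pmatrix}\qquad\text{for }z=\pm1 .$$

**Proof.** Write the psd square root of $P_0+zP_1$ as $X_0+zX_1$. Then $P_0=X_0^2+X_1^2$ and $P_1=X_0X_1+X_1X_0$. Let $X$ consist of $X_0$ stacked on $\theta^{-1}X_1$, and put $Q=XX^{\mathsf T}$. The identity holds, and

$$\|Q\|=\|X^{\mathsf T}X\|\le\|X_0^2\|+\theta^{-2}\|X_1^2\| .$$

Since $\mathrm{Tr}(X_0^2X_1^2)\ge0$, we have $\|X_0^2\|\le\|P_0\|$. Now choose an orthonormal basis in which $X_1$ is diagonal, with entries $\mu_i$. As $X_0\pm X_1$ are psd, $(X_0)_{ii}\ge|\mu_i|$. So $|(P_1)_{ii}|=2|\mu_i|(X_0)_{ii}\ge\mu_i^2$, and hence $\|X_1^2\|\le\|P_1\|$. ∎

**Theorem 4.4** *Let $F:\{\pm1\}^N\to[0,K]$, and suppose that $\Lambda(F)\le-1$ for some $d$-positive $\Lambda$. Suppose also that $F(\xi_\pi)=\mathrm{Tr}(A(\xi)B(\pi))$ for all $\xi$ and $\pi$, where $A(\xi)$ and $B(\pi)$ are psd of order $s$. Then*

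$$s^2\ge\frac{m^{d/4}}{4^NK}.$$

**Proof.** A matrix with entries in $[0,K]$ that has a psd factorization of order $s$ also has one in which all factors have operator norm at most $\sqrt{sK}$ [12]. We use such a factorization. Put $\theta=m^{-1/4}$, and take all expectations over uniform $\xi$ and $\pi$.

For $j=0,\dots,N$ we construct a psd matrix $Q^j$ of order $2^js$, depending on $\pi_1,\dots,\pi_j$ and $\xi_{j+1},\dots,\xi_N$. Its $s\times s$ blocks are indexed by pairs of subsets of $[j]$. For all $z\in\{\pm1\}^j$ it will satisfy

$$\mathbb E_{\xi_1,\dots,\xi_j}\big[A(\xi)\ \big|\ \xi_{i,\pi_i}=z_i\text{ for }i\le j\big]=\sum_{U,V\subseteq[j]}\theta^{|U|+|V|}\chi_U(z)\chi_V(z)\,Q^j_{UV}. \tag{6}$$

Start with $Q^0=A(\xi)$. Given $Q^{j-1}$ and $\pi_j$, let

$$P_0=\mathbb E_{\xi_j}Q^{j-1},\qquad P_1(\pi_j)=\mathbb E_{\xi_j}\big[\xi_{j,\pi_j}Q^{j-1}\big].$$

The matrix $P_0+z_jP_1(\pi_j)$ is the average of $Q^{j-1}$ over those $\xi_j$ with $\xi_{j,\pi_j}=z_j$, so it is psd. Let $Q^j$ be given by Lemma 4.3, with the second half of its rows and columns indexed by the sets containing $j$. Averaging (6) for $j-1$ then gives (6) for $j$.

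Since $\theta^{-4}=m$, Lemma 4.3 and Bessel's inequality give

$$\mathbb E_{\pi_j}\|Q^j\|^2\le2\Big(\|P_0\|^2+\sum_{i=1}^m\|P_1(i)\|^2\Big)\le2\,\mathbb E_{\xi_j}\|Q^{j-1}\|^2 .$$

As $\|A(\xi)\|^2\le s^2K$, we can fix $\pi$ so that $\|Q^N\|^2\le2^Ns^2K$. Then

$$\mathrm{Tr}\,Q^N\le\sqrt{2^Ns}\,\|Q^N\|\le2^Ns^{3/2}K^{1/2}.$$

The matrix $\Gamma$ with entries $\Gamma_{UV}=\mathrm{Tr}(Q^N_{UV}B(\pi))$ is psd, and $\mathrm{Tr}\,\Gamma\le\sqrt{sK}\,\mathrm{Tr}\,Q^N\le2^Ns^2K$. By (6),

$$F=\sum_{U,V}\theta^{|U|+|V|}\,\Gamma_{UV}\,\chi_U\chi_V .$$

Apply $\Lambda$. The terms with $|U|,|V|\le d$ sum to the inner product of two psd matrices, which is nonnegative. Every other term has absolute value at most $\theta^d\sqrt{\Gamma_{UU}\Gamma_{VV}}$. Therefore

$$1\le\theta^d\Big(\sum_U\sqrt{\Gamma_{UU}}\Big)^2\le\theta^d\,2^N\,\mathrm{Tr}\,\Gamma\le m^{-d/4}\,4^Ns^2K .\qquad ∎$$

## 5 Lower Bounds.

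Throughout this section $\tau=2k+1$, and $\alpha<\tau$ is fixed.

### 5.1 Constraints on a Graph of Large Girth

Fix an arity $r$ and an alphabet $\Sigma$ with at least two symbols. Consider variables $z_i\in\Sigma$ and a list of $M$ *scopes*, each a tuple of $r$ distinct variables. A set $S$ of pairs $(I,\sigma)$, with $I$ a scope and $\sigma\in\Sigma^r$, defines a constraint satisfaction problem. An assignment $z$ satisfies $I$ if $(I,z_I)\in S$. Let $\mathrm{val}(S)$ be the largest fraction of the scopes that one assignment satisfies.

Let $W$ be the set of vectors $w\ge0$ for which there is $\mu\ge0$ with

$$\sum_{a\in\Sigma}\mu_i(a)=1,\qquad\sum_{\sigma:\,\sigma_i=a}w_{I,\sigma}+(1-\mu_i(a))=1 \tag{7}$$

for all scopes $I$, all $i\in I$ and all $a\in\Sigma$. This is a partition system of size $O(M)$, and the entries of each $w\in W$ sum to $M$.

Take a bipartite graph $H$ with $M|\Sigma|^r$ edges and no cycle of length at most $2k$. Identify its edges with the pairs $(I,\sigma)$, and apply Theorem 3.2. The resulting instance does not depend on $S$. Let $c^S$ charge $1$ for a unit-batch on an edge of $S$, charge $\tau M$ for every other batch, and charge nothing for flow.

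A unit of traffic in $H$ is cheap only if it travels on its own edge and that edge is well filled. The next lemma shows that this cannot happen often unless $\mathrm{val}(S)$ is large.

**Lemma 5.1** *(i) Every assignment $z$ gives a feasible solution, independent of $S$, whose cost under $c^S$ is $M$ plus $\tau M-1$ times the number of violated scopes.*

*(ii) $\mathrm{OPT}(c^S)\ge\tau M\big(1-\tau\,\mathrm{val}(S)^{1/r}\big)$.*

**Proof.** For (i), buy one unit-batch on each edge $(I,z_I)$. This vector lies in $W$ and carries itself.

For (ii), it suffices to consider a solution of cost less than $\tau M$. It buys only unit-batches, on a set $F\subseteq S$ with $|F|\le\tau M$. By Theorem 3.2, $x$ carries some $w\in W$.

Since $H$ is bipartite, its cycles have length at least $2k+2$. So if $e\notin F$, each unit of $w_e$ crosses at least $\tau$ edges. The cost is at least the total load, and hence at least $\tau(M-w(F))$.

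By (7), $w_{I,\sigma}\le\mu_i(\sigma_i)$ for each $i\in I$. Thus

$$\sum_{(I,\sigma)\in S}w_{I,\sigma}^{\,r}\le\sum_{(I,\sigma)\in S}\ \prod_{i\in I}\mu_i(\sigma_i)\le M\,\mathrm{val}(S),$$

because the middle sum is the expected number of satisfied scopes when each $z_i$ is drawn independently from $\mu_i$. Hölder's inequality now gives

$$w(F)\le|F|^{1-1/r}\big(M\,\mathrm{val}(S)\big)^{1/r}\le\tau M\,\mathrm{val}(S)^{1/r}.\qquad ∎$$

### 5.2 Formulation Size

We use random linear equations, with the functional of Grigoriev [15] and Schoenebeck [23]. Bits are identified with signs in the usual way.

**Lemma 5.2** *For each integer $\ell\ge2$ there are constants $\Delta,\delta>0$ such that the following holds for all large $\nu$. There is a system of $M=\Delta\nu$ equations $\sum_{i\in I}z_i=b_I$ in $5\nu$ variables $z_i\in\mathbb F_2^\ell$, with five distinct variables per equation, such that:*

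*(i) no assignment satisfies more than $2^{1-\ell}M$ equations;*

*(ii) some $\lfloor\delta\nu/4\rfloor$-positive functional on the $5\ell\nu$ bits has $\Lambda(1)=1$ and $\Lambda(\mathrm{viol})=0$, where $\mathrm{viol}(z)$ is the number of violated equations.*

**Proof.** Let $q=2^\ell$, $\Delta=5q^3$ and $\delta=1/(128e\Delta)$. Divide the variables into five classes of size $\nu$. Each equation independently takes a uniform variable from each class and a uniform right-hand side. By Hoeffding's inequality, (i) fails with probability at most $q^{5\nu}\exp(-2M/q^2)<1/2$.

Fix $j$ equations and expose their $5j$ variables in turn. Each repeats an earlier one with probability at most $j/\nu$. So for $1\le j\le\delta\nu$, the probability that some $j$ equations have at least $2j$ repeats is at most

$$(eM/j)^j\,2^{5j}\,(j/\nu)^{2j}\le4^{-j}.$$

These probabilities sum to at most $1/3$. We can thus choose a system that satisfies (i), and in which any $j\le\delta\nu$ equations contain at least $3j$ distinct variables. At least $j$ of those variables occur exactly once.

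Regard each equation as $\ell$ equations on bits. For a set $T$ of bit equations, let $\partial T$ be the set of bits that occur in an odd number of them, and let $b(T)$ be the sum of their right-hand sides. Applying the preceding property to each of the $\ell$ coordinates gives

$$|\partial T|\ge|T|\qquad\text{whenever }|T|\le\delta\nu. \tag{8}$$

Call $T$ *small* if $|T|\le\delta\nu/2$. By (8), distinct small sets have distinct sets $\partial T$. Put $\Lambda(\chi_{\partial T})=(-1)^{b(T)}$ for small $T$, and $\Lambda(\chi_U)=0$ for all other $U$.

For sets $U,V$ of at most $\delta\nu/4$ bits, write $U\sim V$ if $U\triangle V=\partial T$ for a small $T$. Suppose that $U\sim V$ through $T$ and $V\sim V'$ through $T'$. Then (8) gives $|T\triangle T'|\le|U\triangle V'|\le\delta\nu/2$, so $U\sim V'$ through $T\triangle T'$. Hence $\sim$ is an equivalence relation, and the signs multiply. The matrix in Definition 4.2 is therefore block diagonal, and each block has the form $uu^{\mathsf T}$.

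Finally, the indicator that an equation holds is $2^{-\ell}\sum_T(-1)^{b(T)}\chi_{\partial T}$, where $T$ ranges over the subsets of its $\ell$ bit equations. These sets are small for large $\nu$, so $\Lambda$ maps the indicator to $1$. ∎

**Proof of Theorem 1.1(ii).** Choose $\ell\ge 2$ so that $\tau(1-\tau2^{(1-\ell)/5})>\alpha$, and take the system of Lemma 5.2. Put $N=5\ell\nu$ and $d=\lfloor\delta\nu/4\rfloor$. Choose a constant $m$ such that $m^{d/4}\ge16^N$ for all large $\nu$.

Replace each of the $N$ bits by $m$ bits. The $5\nu$ variables now range over the constant-size alphabet $\Sigma=\{\pm1\}^{\ell m}$, and an assignment is a point $\xi\in(\{\pm1\}^m)^N$. Keep the same $M$ scopes, and build the instance of Section 5.1 with $r=5$.

For $\pi\in[m]^N$, let $S_\pi$ consist of the pairs $(I,\sigma)$ such that the bits of $\sigma$ selected by $\pi$ satisfy equation $I$. Then $\xi$ violates exactly $\mathrm{viol}(\xi_\pi)$ scopes of $S_\pi$. So $\mathrm{val}(S_\pi)\le2^{1-\ell}$, and Lemma 5.1(ii) gives $\mathrm{OPT}(c^{S_\pi})\ge\alpha(M+1)$ for large $\nu$.

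Let $\mathcal R$ be a formulation of size $s$ and gap at most $\alpha$. Each function $z\mapsto c^{S_\pi}z-(M+1)$ is nonnegative on $\mathcal R$. By Lemma 5.1(i), $\mathcal R$ contains a point for each $\xi$, and the value of this function at that point is $F(\xi_\pi)$, where

$$F=(\tau M-1)\,\mathrm{viol}-1 .$$

We have $0\le F\le\tau M^2$ and $\Lambda(F)=-1$. Lemma 4.1 and Theorem 4.4 give $(s+1)^2\ge4^N/(\tau M^2)$. Hence $s=\exp(\Omega(\nu))$.

It remains to choose $\nu$ and $H$. Let $p=\lfloor n/(K_0\log n)\rfloor$ for a large constant $K_0$. Let $\nu$ be the largest integer with $\Delta\nu|\Sigma|^5\le\gamma_k(p)/2$. A bipartite subgraph of an extremal graph on $p$ nodes provides $H$. The system (7) has size $O(p^2)$, so the instance has $O(p\log p)$ nodes. This is at most $n$ if $K_0$ is large enough. By (3), $\nu=\Omega(\gamma_k(n)/\log^2n)$. ∎

### 5.3 Running Time

ETH implies that 3-SAT on formulas with $s$ variables and clauses in total cannot be solved in time $2^{o(s)}$ [16]. We also use the following result.

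**Theorem 5.3** (Bafna, Minzer and Vyas [7, Theorem 1.2]) *For every $\eta>0$ there is a polynomial-time reduction from 3-SAT formulas of size $s$ to constraint problems $S$ of arity $2$, with a constant-size alphabet and at most $s\log^{O(1)}s$ scopes. If the formula is satisfiable then $\mathrm{val}(S)=1$, and otherwise $\mathrm{val}(S)\le\eta$.*

**Proof of Theorem 1.1(iii).** Choose $\eta$ with $\tau(1-\tau\sqrt\eta)>\alpha$. Given a formula of size $s$, apply Theorem 5.3 and then the construction of Section 5.1. By Lemma 5.1, $\mathrm{OPT}(c^S)\le M$ if the formula is satisfiable, and $\mathrm{OPT}(c^S)>\alpha M$ otherwise. So an $\alpha$-approximation decides satisfiability.

We must construct $H$ without knowing the extremal graphs. Let $h=\lceil s/\log^2s\rceil$. Let $p_0$ be the least number of nodes of a bipartite graph with $h$ edges and no cycle of length at most $2k$. Then $\sqrt h\le p_0\le h+1$, and exhaustive search finds such a graph in time $h^{O(h)}=2^{o(s)}$. By minimality, $\gamma_k(p_0-1)<2h$.

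Let $H$ consist of $\log^{O(1)}s$ disjoint copies of this graph, with surplus edges deleted. Since $p_0^2\ge h$, Theorem 3.2 applies with $p=p_0\log^{O(1)}s$. It gives an instance of length polynomial in $s$, on $n$ nodes, where $p_0\le n\le p_0\log^{O(1)}s$.

Thus $\log n=\Theta(\log s)$, and (3) gives $\gamma_k(n)\le s\log^{O(1)}s$. For a large enough constant $K$ we have $\gamma_k(n)/\log^Kn=o(s)$. An algorithm with the running time in (iii) would then solve 3-SAT in time $2^{o(s)}$. ∎

## 6 Extensions.

Theorem 1.1(i) assumes that the flow cost of an edge is the same for all commodities and both directions. Some restriction of this kind is needed. Choose $H$ as for $k=1$, but let $\tau$ be any integer constant in the definition of $c^S$. For each node $u$ of $H$, the output requests of the edges at $u$ share a group $A$. Charge the commodity with source $s_A$ a cost of $\tau$ per unit on the edges of $H$ not incident with $u$.

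The solutions of Lemma 5.1(i) pay none of these charges, while each unit of $w_e$ that avoids $e$ pays at least $\tau$. So Lemma 5.1 holds for this $\tau$, and the proofs of (ii) and (iii) go through for formulations in the space of $(x,y,f)$. With commodity-dependent flow costs, every constant gap therefore requires size $\exp(\Omega(n^2/\log^2n))$. Under ETH, every constant approximation ratio requires time $\exp(n^2/\log^{O(1)}n)$.

Two questions remain open here. We have not determined the size of formulations when $\alpha$ is exactly an odd integer. Also, Theorem 3.2 depends on existing capacities that are too expensive to enlarge. The upper bounds of Section 2 hold for networks built from scratch, but we do not know whether the thresholds for such networks are also the odd integers.
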